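# Linear Optimality and Exact Long-Run Costs for LQ Conditional McKean-Vlasov Control Problems with Matched Noise and Passive Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic (LQ) McKean-Vlasov control problems whose cost involves conditional expectations of the state given noisy signals of that state. The control then influences the conditioning filtrations, as in Witsenhausen's counterexample. We assume that the coefficients and the initial state are deterministic, that each control has a constant scalar weight and enters through the same matrix as its controller's private noise, and that the signals and estimates are not fed back. A decomposition into a standard LQ problem and an entropy minimization gives two results. First, if the observers pay nonnegative constant multiples of their output filtering errors, then a linear control is optimal among all controls. This holds for every horizon, any number of controllers and observers, and signals of any strength. Second, consider one controller, a stabilizable and detectable time-invariant system, and sensors ordered by precision, with filtering weights of either sign and positive semidefinite weights on smoothing errors. Then the contribution of the observers to the long-run optimal cost is the integral over frequency of the value of a finite-dimensional convex program. The formula remains exact when all linear controls are suboptimal, and it gives a necessary and sufficient condition for their asymptotic optimality.

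**Keywords:** McKean-Vlasov control, Decomposition method, Signaling, Witsenhausen's counterexample.

## 1. Introduction

In a conditional McKean-Vlasov control problem, the dynamics or the cost depend on the conditional law of the state given a subfiltration. The LQ case is well understood when this subfiltration is trivial or is generated by an exogenous common noise [1, 2]. Building on [3], Hounkpe, Firoozi and Gao [4] split such a problem into two standard ones, for the conditional mean and for the fluctuation around it.

In the interbank model that motivates [4], regulators and counterparties may also observe a bank's reserves through noisy reports. Their estimates are conditional expectations given filtrations that depend on the control. Conditioning of this kind is studied in [5] for a controller who sees only the signal. A controller who knows more than the observers can use the state to communicate with them, and the problem is then no longer a standard one.

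Witsenhausen [6] showed that such signaling can make every linear strategy suboptimal. Linear strategies are optimal under partially nested information [7] and for certain two-stage costs [8]. Lu and Li [9] recently determined the exact parameter region in which they are optimal in Witsenhausen's two-stage example. Vector versions of that example have been studied by coding across independent copies [10, 11]. Less is known for dynamic problems. Zhu and Başar [12] optimize linear strategies in a multistage extension, and Park and Sahai [13] solve a scalar average-cost problem in discrete time up to a constant factor.

This paper gives exact answers for a class of continuous-time problems with deterministic coefficients and initial state. The class has two structural features. The noise is *matched*: each control enters through the same matrix as its controller's private noise and has a constant scalar weight. The observers are *passive*: their estimates enter only the cost, and the controllers do not see their signals. Matching is no restriction for a scalar time-invariant plant with one controller and nonzero private noise. We prove the following.

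1. If each observer pays a nonnegative constant multiple of the filtering error of its own output, then a linear control is globally optimal (Theorem 1). No nestedness or smallness is assumed, and the numbers of controllers and observers are arbitrary.
2. For one controller, a stabilizable and detectable time-invariant system, and ordered sensors, we compute the long-run optimal cost over all nonlinear controls (Theorem 2). Smoothing errors may be penalized, and filtering errors may be penalized or rewarded. The theorem also determines exactly when linear controls reach this cost.

To our knowledge, Theorem 2 is the first exact formula for the long-run optimal cost of an LQ signaling problem with a single finite-dimensional plant in a regime where linear controls are suboptimal.

Several ideas are borrowed. Optimizing over laws instead of strategies follows Wu and Verdú [14]. The identities relating energy, entropy and estimation error are from [15–18]. The entropy inequality behind Theorem 1 is a Gaussian form of those of Lieb [19] and Anantharam, Jog and Nair [20], and we prove it by Lehec's method [16]. Proposition 2 uses error covariance comparisons as in [21], and superposition codes [22], whose estimation errors are studied in [23]. Our contribution is the reduction of the control problem to these tools, its convex form, and a dimension-free stability estimate that allows the passage to the frequency domain.

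Section 2 states the problem. Section 3 gives the decomposition (Proposition 1), the two theorems and an explicit scalar solution (Corollary 1). Section 4 concludes. Two proofs are deferred to the appendices.

## 2. Problem Formulation

We write $|x|_Q^2=x^\top Qx$, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the trace and Hilbert-Schmidt norms. Relative entropy, mutual information and differential entropy are denoted by $\mathcal H(\cdot|\cdot)$, $I(\cdot\,;\cdot)$ and $h(\cdot)$. We set $\mathcal H(\mu)=\mathcal H(\mu|\gamma)$, where $\gamma$ is the Wiener measure or the standard Gaussian law, according to the context.

Let $W^0,V^1,\dots,V^k$ be independent Wiener processes, and let $\mathcal F^0$ be the filtration of $W^0$. Controller $j\in\{1,\dots,m\}$ chooses a probability space with a filtration $\mathcal F^j$ and a $d_j$-dimensional $\mathcal F^j$-Wiener process $W^j$. All processes are defined on the product of these spaces. We write $\bar\phi_t=\mathbb E[\phi_t|\mathcal F^0_t]$ and $\breve\phi=\phi-\bar\phi$.

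**Problem MFS.** *Over square-integrable controls $u=(u^1,\dots,u^m)$, with $u^j$ progressively measurable for $\mathcal F^0\otimes\mathcal F^j$, minimize*

$$
\begin{aligned}
J_T(u)={}&\mathbb E\int_0^T\Big[|x_t-H\bar x_t|_Q^2+\sum_{j=1}^m r_j|u^j_t|^2\Big]dt\\
&+\sum_{i=1}^k\mathbb E\int_0^T\Big[\beta_i\big|C_i(x_t-\mathbb E[x_t|\mathcal Y^i_t])\big|^2+\big|x_t-\mathbb E[x_t|\mathcal Y^i_T]\big|^2_{S_i}\Big]dt,
\end{aligned}\tag{1}
$$

*where $\mathcal Y^i$ is the filtration generated by $(W^0,y^i)$ and*

$$
dx_t=(Ax_t+F\bar x_t)\,dt+\sum_{j=1}^mB_j(u^j_t\,dt+dW^j_t)+D^0dW^0_t,\qquad dy^i_t=C_ix_t\,dt+dV^i_t. \tag{2}
$$

*Here $x_0\in\mathbb R^n$ is deterministic and $y_0^i=0$. The matrices are bounded measurable deterministic functions of time, with $Q\ge0$ and $S_i\ge0$. The weights $r_j>0$ and $\beta_i\in\mathbb R$ are constants.*

**Definition 1 (Linear Control).** A control is *linear* if each pair $(u^j,W^j)$ is Gaussian conditionally on $W^0$.

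This definition includes affine feedback with arbitrary memory and time-varying gains, added Gaussian noise, and time sharing driven by $W^0$.

**Remark 1.** For $m=1$ and $k=0$, Problem MFS is an instance of the problem in [4]. If all $\beta_i\ge0$, the conditional expectations in the second line of (1) are the optimal actions of $k$ further team members. The controllers affect what these members see, while the members do not know what the controllers know. The team is therefore not partially nested in general.

We use two known results.

**(F1)** [15, 16] If $W$ is a Wiener process in some filtration and $\alpha$ is progressively measurable, then the law $\mu$ of $W+\int_0^\cdot\alpha\,dt$ satisfies $2\mathcal H(\mu)\le\mathbb E\int_0^T|\alpha|^2dt$. Conversely, if $\mathcal H(\mu)<\infty$, then under $\mu$ the canonical process has such a representation in its own filtration, with equality. If $\mu$ is also centered Gaussian, then $\alpha_t=\int_0^t\ell(t,s)\,dW_s$ for a deterministic square-integrable kernel $\ell$ [24].

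**(F2)** [17, 18] Let $dy=\sqrt s\,g\,dt+dV$, where $g$ is square integrable and independent of the Wiener process $V$. Then

$$
2I(g;y)=s\,\mathbb E\!\int_0^T\!\big|g_t-\mathbb E[g_t|y_{[0,t]}]\big|^2dt,\qquad \frac{d}{ds}\,2I(g;y)=\mathbb E\!\int_0^T\!\big|g_t-\mathbb E[g_t|y_{[0,T]}]\big|^2dt .
$$

The second identity does not involve the order of time, so it holds for signals in any separable Hilbert space.

## 3. Decomposition Approach

We split Problem MFS into two auxiliary problems. The first is the problem for the conditional mean in [4]. The second is a static problem over probability laws.

**Problem 1 (First Auxiliary Problem).** *Over $\mathcal F^0$-adapted controls, minimize $\mathbb E\int_0^T[|(I-H)\bar x|_Q^2+\sum_jr_j|\bar u^j|^2]dt$ subject to $d\bar x=[(A+F)\bar x+\sum_jB_j\bar u^j]dt+D^0dW^0$ and $\bar x_0=x_0$.*

Let $\mathbb H=\mathbb H_1\oplus\dots\oplus\mathbb H_m$ be a real separable Hilbert space, and let $\xi=(\xi^1,\dots,\xi^m)$ be a white noise on $\mathbb H$ under $\gamma$. We consider laws $\mu$ of $\xi$ with $\mathcal H(\mu)<\infty$. For trace-class operators $\Gamma,\Lambda\ge0$, let $Y_\Gamma=\Gamma^{1/2}\xi+Z$, where $Z$ is an independent white noise, and set

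$$
I_\mu(\Gamma)=2I(\xi;Y_\Gamma),\qquad e_\mu(\Lambda,\Gamma)=\mathbb E\big|\Lambda^{1/2}\xi-\mathbb E[\Lambda^{1/2}\xi\,|\,Y_\Gamma]\big|^2 .
$$

**Problem 2 (Second Auxiliary Problem).** *Given nonnegative trace-class data $\mathbf d=(\Gamma_i,\Lambda_i)_{i\le k}$, minimize*

$$
\mathcal J(\mu)=2\sum_jr_j\mathcal H(\mu_j)+\sum_i\big[\beta_iI_\mu(\Gamma_i)+e_\mu(\Lambda_i,\Gamma_i)\big]\tag{3}
$$

*over product laws $\mu=\mu_1\otimes\dots\otimes\mu_m$ of finite entropy.*

We denote the infimum by $\mathcal V(\mathbf d)$, and the infimum over Gaussian laws by $\mathcal V_{\rm lin}(\mathbf d)$. Subtracting the mean of $\mu$ does not increase the entropies and leaves the other terms unchanged. Both infima may therefore be taken over centered laws.

**Remark 2.** By the polar decomposition, observing $R\xi+Z$ for a Hilbert-Schmidt operator $R$ is equivalent to observing $Y_{R^*R}$. In particular, observing $Y_\Gamma$ and $Y_M$ with independent noises is equivalent to observing $Y_{\Gamma+M}$. Hence $e_\mu(\Lambda,\Gamma)$ is nonincreasing in $\Gamma$, and

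$$
I_\mu(\Gamma)\le I_\mu(\Gamma+M)\le I_\mu(\Gamma)+I_\mu(M).
$$

Also, $e_\mu$ is additive and nondecreasing in $\Lambda$.

### 3.1. Well-posedness

The following lemma, proved in Appendix A, shows that (3) is finite and bounded below.

**Lemma 1 (Information Bound).** *Let $\mathcal H(\mu)<\infty$, let $M\ge0$ be of trace class, and let $0<\varepsilon\le1$. Then $M^{1/2}\xi$ is square integrable and*

$$
e_\mu(M,M)\le I_\mu(M)\le4\varepsilon\mathcal H(\mu)+3\varepsilon^{-1}\operatorname{tr}M .
$$

We now define the data associated with Problem MFS. Put $N_j=B_jB_j^\top/r_j$, and let $L$ and $\Pi^j$ solve

$$
\begin{aligned}
-\dot L&=L(A+F)+(A+F)^\top L-\textstyle\sum_jLN_jL+(I-H)^\top Q(I-H),&L_T&=0,\\
-\dot\Pi^j&=\Pi^jA+A^\top\Pi^j-\Pi^jN_j\Pi^j+Q,&\Pi^j_T&=0 .
\end{aligned}
$$

The optimal cost in the absence of observers is

$$
c_T=|x_0|^2_{L_0}+\int_0^T\Big[\operatorname{tr}(D^{0\top}LD^0)+\sum_j\operatorname{tr}(B_j^\top\Pi^jB_j)\Big]dt .
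$$

Take $\mathbb H_j=L^2([0,T],\mathbb R^{d_j})$ and identify a white noise with the corresponding Wiener path. The equations

$$
dz^j=(A-N_j\Pi^j)z^j\,dt+B_j\,d\xi^j,\qquad z_0^j=0,\tag{4}
$$

define a Hilbert-Schmidt operator $\mathcal G:\mathbb H\to L^2([0,T],\mathbb R^n)$ by $\mathcal G\xi=\sum_jz^j$. Let $\mathbf d_T$ consist of $\Gamma_i=\mathcal G^*C_i^\top C_i\mathcal G$ and $\Lambda_i=\mathcal G^*S_i\mathcal G$.

**Proposition 1 (Cost Functional Decomposition).** *We have*

$$
\inf_uJ_T(u)=c_T+\mathcal V(\mathbf d_T),\qquad\inf_{u\ \rm linear}J_T(u)=c_T+\mathcal V_{\rm lin}(\mathbf d_T).
$$

*If $\mu$ is a centered product law of finite entropy and $\alpha^j$ is the drift of $\mu_j$ given by (F1), then the control*

$$
u^j=-r_j^{-1}B_j^\top\big(L\bar x+\Pi^jz^j\big)+\alpha^j\tag{5}
$$

*has cost $c_T+\mathcal J(\mu)$.*

*Proof.* Let $u$ be admissible. Then $\bar x$ follows the dynamics of Problem 1, and $\breve x=\sum_jz^j$, where $dz^j=Az^jdt+B_j(\breve u^jdt+dW^j)$ and $z^j_0=0$. Given $W^0$, the pairs $(z^j,\breve u^j)$ are independent and centered, so all cross terms in the first line of (1) vanish.

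Put $\alpha^j=\breve u^j+r_j^{-1}B_j^\top\Pi^jz^j$. Completing squares with $L$ and $\Pi^j$ shows that the first line of (1) equals

$$
c_T+\sum_jr_j\,\mathbb E\int_0^T\Big[\big|\bar u^j+r_j^{-1}B_j^\top L\bar x\big|^2+|\alpha^j|^2\Big]dt .\tag{6}
$$

With $\xi^j=W^j+\int_0^\cdot\alpha^jdt$, equation (4) holds, so $\breve x=\mathcal G\xi$.

Now fix the path of $W^0$, and let $\mu$ be the conditional law of $\xi$. It is a centered product law, and it is Gaussian if $u$ is linear. By (F1), the conditional energy of $\alpha^j$ is at least $2\mathcal H(\mu_j)$.

The increments of $W^0$ after time $t$ are independent of all processes up to time $t$. Adding them to $\mathcal Y^i_t$ therefore does not change $\mathbb E[x_t|\mathcal Y^i_t]$. After subtracting $\int C_i\bar x\,dt$, observer $i$ sees $C_i\mathcal G\xi$ in independent white noise. By (F2) and Remark 2, its conditional cost is $\beta_iI_\mu(\Gamma_i)+e_\mu(\Lambda_i,\Gamma_i)$. This proves both lower bounds.

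Conversely, let controller $j$ use the canonical space with law $\mu_j$. Since $\mu_j$ is centered, so are $\alpha^j$ and $z^j$. Under (5), the first square in (6) vanishes and (F1) holds with equality. If $\mu$ is Gaussian, the control (5) is linear by (F1). ∎

Estimation errors can change abruptly under small changes of the sensors, as they do for a code near its decoding threshold. The next lemma shows that the optimal value is nevertheless stable. Write $\|\mathbf d\|=\sum_i(\|\Gamma_i\|_1+\|\Lambda_i\|_1)$.

**Lemma 2 (Stability).** *Let $m=1$ and $r_1=1$. There is a constant $\kappa$, depending only on $k$ and the $\beta_i$, such that*

$$
|\mathcal V(\mathbf d)-\mathcal V(\mathbf d')|\le\kappa\,\|\mathbf d-\mathbf d'\|^{1/2}\big(\|\mathbf d\|+\|\mathbf d'\|\big)^{1/2}.
$$

*The same estimate holds for $\mathcal V_{\rm lin}$.*

*Proof.* The constant $\kappa$ may change from line to line. We have $\mathcal J(\gamma)\le\kappa\|\mathbf d\|$, and Lemma 1 gives $\mathcal J(\mu)\ge\mathcal H(\mu)-\kappa\|\mathbf d\|$. In computing $\mathcal V(\mathbf d)$, we may thus assume $\mathcal H(\mu)\le\kappa\|\mathbf d\|$.

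Let $M=\sum_i(|\Gamma_i-\Gamma_i'|+|\Lambda_i-\Lambda_i'|)$, where $|\cdot|$ is the operator absolute value. Then $\operatorname{tr}M=\|\mathbf d-\mathbf d'\|$, and

$$
\Gamma_i\le\Gamma_i'+M\le\Gamma_i+2M,\qquad\Lambda_i'\le\Lambda_i+M .
$$

Let $\tilde\mu$ be the conditional law of $\xi$ given $Y_M$. The chain rule and Remark 2 give

$$
\begin{aligned}
\mathbb E\,2\mathcal H(\tilde\mu)&=2\mathcal H(\mu)+I_\mu(M),\\
\big|\mathbb E\,I_{\tilde\mu}(\Gamma_i')-I_\mu(\Gamma_i)\big|&=\big|I_\mu(\Gamma_i'+M)-I_\mu(M)-I_\mu(\Gamma_i)\big|\le I_\mu(M),\\
\mathbb E\,e_{\tilde\mu}(\Lambda_i',\Gamma_i')&=e_\mu(\Lambda_i',\Gamma_i'+M)\le e_\mu(\Lambda_i,\Gamma_i)+e_\mu(M,M).
\end{aligned}
$$

Almost every realization of $\tilde\mu$ is admissible for the data $\mathbf d'$. Hence, by Lemma 1,

$$
\mathcal V(\mathbf d')\le\mathcal J(\mu)+\kappa\big(\varepsilon\|\mathbf d\|+\varepsilon^{-1}\|\mathbf d-\mathbf d'\|\big).
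$$

Take $\varepsilon^2=\|\mathbf d-\mathbf d'\|/(\|\mathbf d\|+\|\mathbf d'\|)$, minimize over $\mu$, and exchange $\mathbf d$ and $\mathbf d'$. If $\mu$ is Gaussian, so is $\tilde\mu$, which gives the last claim. ∎

### 3.2. Solvability

**Assumption 1.** For all $i$, $\beta_i\ge0$ and $S_i=0$.

For a bounded block-diagonal operator $K=K_1\oplus\dots\oplus K_m\ge0$, define

$$
M_i(K)=\Gamma_i^{1/2}\big(I+\Gamma_i^{1/2}K\Gamma_i^{1/2}\big)^{-1}\Gamma_i^{1/2},\qquad\mathcal T(K)_j=\Big(I+r_j^{-1}\sum_i\beta_i[M_i(K)]_{jj}\Big)^{-1},
$$

where $[\cdot]_{jj}$ denotes the diagonal block on $\mathbb H_j$.

**Theorem 1 (Linear Optimality).** *Under Assumption 1, the iterates $\mathcal T^l(I)$ decrease to a fixed point $K$ of $\mathcal T$. The control (5) associated with $\mu^*=N(0,K)$ is linear, and it is optimal for Problem MFS among all admissible controls. Moreover, $\mu^*$ is the only centered minimizer of Problem 2.*

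*Proof.* **Step 1: the fixed point.** The map $\mathcal T$ preserves the operator order, and $\mathcal T(I)\le I$. The iterates therefore decrease. They are bounded below by $\mathcal T(0)\ge\delta I$ for some $\delta\in(0,1)$, so they converge strongly to some $K\ge\delta I$.

Since $\Gamma_i^{1/2}$ is compact, the corresponding operators $M_i$ converge in norm. Writing $M_i=M_i(K)$, we obtain

$$
r_j(K_j^{-1}-I)=\sum_i\beta_i[M_i]_{jj}.\tag{7}
$$

The right side is of trace class, so $\mu^*$ is equivalent to $\gamma$ and has finite entropy.

**Step 2: an identity.** Let $\mu$ be a centered product law of finite entropy. Let $\nu_i$ and $\nu_i^*$ be the laws of $Y_{\Gamma_i}$ under $\mu$ and $\mu^*$. With constants that do not depend on $\mu$,

$$
\begin{aligned}
2\mathcal H(\mu_j)&=2\mathcal H(\mu_j|\mu_j^*)-\mathbb E\langle\xi^j,(K_j^{-1}-I)\xi^j\rangle+\text{const},\\
I_\mu(\Gamma_i)+2\mathcal H(\nu_i|\nu_i^*)&=2\,\mathbb E\,\mathcal H\big(N(\Gamma_i^{1/2}\xi,I)\,\big|\,\nu_i^*\big)=\mathbb E\langle\xi,M_i\xi\rangle+\text{const}.
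\end{aligned}
$$

The $\xi^j$ are independent and centered, so only the diagonal blocks of $M_i$ contribute. By (7), the quadratic terms cancel in (3), and

$$
\tfrac12\big[\mathcal J(\mu)-\mathcal J(\mu^*)\big]=\sum_jr_j\mathcal H(\mu_j|\mu_j^*)-\sum_i\beta_i\mathcal H(\nu_i|\nu_i^*).\tag{8}
$$

**Step 3: an entropy inequality.** We claim that

$$
\sum_i\beta_i\mathcal H(\nu_i|\nu_i^*)\le(1-\delta)\sum_jr_j\mathcal H(\mu_j|\mu_j^*).\tag{9}
$$

Put $\eta=K^{-1/2}\xi$, $R_i=(I+\Gamma_i^{1/2}K\Gamma_i^{1/2})^{-1/2}$ and $\Theta_i=R_i\Gamma_i^{1/2}K^{1/2}$. Then

$$
R_iY_{\Gamma_i}=\Theta_i\eta+R_iZ,\qquad\Theta_i\Theta_i^*+R_i^2=I .
$$

Under $\mu^*$, both $\eta$ and $R_iY_{\Gamma_i}$ are white noises. By (7),

$$
\sum_i\beta_i[\Theta_i^*\Theta_i]_{jj}=r_j(I-K_j)\le(1-\delta)r_jI .\tag{10}
$$

Suppose first that each density $d\mu_j/d\mu_j^*$ depends on finitely many coordinates of $\eta^j$. On an auxiliary time interval $[0,1]$, weight the Wiener measure by this density evaluated at the endpoint, and apply (F1). Complete the remaining coordinates with independent Wiener processes. Doing this independently for each $j$, we realize

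$$
\eta=\mathsf B_1+\int_0^1v_s\,ds,\qquad\mathbb E\int_0^1|v^j_s|^2ds=2\mathcal H(\mu_j|\mu_j^*),
$$

where $\mathsf B$ is a cylindrical Wiener process and the $v^j$ are independent. Each weighted path law is a mixture of Brownian bridges with a centered endpoint, so $\mathbb Ev^j_s=0$ for almost every $s$.

Let $\mathsf B'$ be an independent cylindrical Wiener process. Then $\Theta_i\mathsf B+R_i\mathsf B'$ is also one, and $R_iY_{\Gamma_i}$ has the law of its value at time 1 plus $\int_0^1\Theta_iv_s\,ds$. Apply (F1) to finitely many coordinates and take the supremum over their number. This gives

$$
2\mathcal H(\nu_i|\nu_i^*)\le\mathbb E\int_0^1|\Theta_iv_s|^2ds=\sum_j\mathbb E\int_0^1\langle v^j_s,[\Theta_i^*\Theta_i]_{jj}v^j_s\rangle\,ds .
$$

Together with (10), this proves (9) in the present case.

In general, replace each density by its conditional expectation given the first $l$ coordinates of $\eta^j$. The new laws are centered, have no larger relative entropy, and converge to $\mu_j$ in total variation. Lower semicontinuity of relative entropy then gives (9).

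By (8) and (9), $\mathcal J(\mu)-\mathcal J(\mu^*)\ge2\delta\sum_jr_j\mathcal H(\mu_j|\mu_j^*)$. Proposition 1 completes the proof. ∎

### 3.3. Characterization of the Optimal Cost

We now drop Assumption 1. Linear controls may then be suboptimal.

**Assumption 2.** There is one controller, with $B_1=B\in\mathbb R^{n\times d}$ and, after normalization, $r_1=1$. The coefficients are constant, $(A,B)$ is stabilizable, $(A,Q^{1/2})$ is detectable, and $C_1^\top C_1\le\dots\le C_k^\top C_k$.

Consider real symmetric or complex Hermitian matrix data $\mathbf d$ with $0=\Gamma_0\le\Gamma_1\le\dots\le\Gamma_k$. Put

$$
\Delta_i=\Gamma_i-\Gamma_{i-1},\qquad w_i=\beta_i+\dots+\beta_k-1,\qquad w_i^\pm=\max(\pm w_i,0).
$$

Let $\Psi(\mathbf d)$ be the infimum of

$$
\begin{aligned}
f(E)={}&\operatorname{tr}(E_0-I)-\log\det E_k+\sum_{i=1}^k\operatorname{tr}(\Lambda_iE_i)\\
&-\sum_{i=1}^k\Big[w_i^+\log\det(I-\Delta_iE_i)+w_i^-\log\det(I+\Delta_iE_{i-1})\Big]
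\end{aligned}\tag{11}
$$

over positive definite matrices $E_0,\dots,E_k$, real or complex like the data, such that

$$
E_i\le(E_{i-1}^{-1}+\Delta_i)^{-1},\qquad i=1,\dots,k.\tag{12}
$$

This is a convex program, because $\log\det$ is concave and $E\mapsto(E^{-1}+\Delta)^{-1}$ is matrix concave. We call $E$ *tight* if all the constraints (12) are equalities.

**Proposition 2 (Finite-Dimensional Problem).** *Let $m=1$, $r_1=1$, $\mathbb H=\mathbb R^p$ and $\Gamma_1\le\dots\le\Gamma_k$.*

*(a) We have $\mathcal V(\mathbf d)\ge\Psi(\mathbf d)$. The laws $N(0,K)$ correspond to the tight points through $E_i=(K^{-1}+\Gamma_i)^{-1}$, and for these laws $\mathcal J=f(E)$.*

*(b) The direct sum of $N$ copies of $\mathbf d$ satisfies $\limsup_{N\to\infty}\mathcal V(\mathbf d^{\oplus N})/N\le\Psi(\mathbf d)$.*

*Proof.* Since $2h(\xi)=I_\mu(\Gamma_k)+2h(\xi|Y_{\Gamma_k})$, summation by parts gives

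$$
\begin{aligned}
\mathcal J(\mu)={}&\mathbb E|\xi|^2+p\log2\pi-2h(\xi|Y_{\Gamma_k})\\
&+\sum_iw_i\big[I_\mu(\Gamma_i)-I_\mu(\Gamma_{i-1})\big]+\sum_ie_\mu(\Lambda_i,\Gamma_i).
\end{aligned}\tag{13}
$$

Let $E(\Gamma)$ be the covariance of $\xi-\mathbb E[\xi|Y_\Gamma]$, and put $E_i=E(\Gamma_i)$. Gaussian laws maximize entropy for a given covariance, so

$$
-\infty<2h(\xi|Y_\Gamma)\le\log\det\big(2\pi e\,E(\Gamma)\big).\tag{14}
$$

In particular, $E(\Gamma)>0$.

Updating $\mathbb E[\xi|Y_\Gamma]$ linearly with an independent observation $Y_M$ shows that $E(\Gamma+M)\le(E(\Gamma)^{-1}+M)^{-1}$. This gives (12). It also gives, for $0\le s\le1$,

$$
\big(E_i^{-1}-(1-s)\Delta_i\big)^{-1}\le E(\Gamma_{i-1}+s\Delta_i)\le\big(E_{i-1}^{-1}+s\Delta_i\big)^{-1}.
$$

By (F2), applied conditionally on $Y_{\Gamma_{i-1}}$, the derivative of $s\mapsto I_\mu(\Gamma_{i-1}+s\Delta_i)$ is $\operatorname{tr}[\Delta_iE(\Gamma_{i-1}+s\Delta_i)]$. Integrating over $s$ yields

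$$
-\log\det(I-\Delta_iE_i)\le I_\mu(\Gamma_i)-I_\mu(\Gamma_{i-1})\le\log\det(I+\Delta_iE_{i-1}).\tag{15}
$$

In (13), use $\mathbb E|\xi|^2\ge\operatorname{tr}E_0$ and (14). Use the left bound in (15) when $w_i>0$, and the right bound otherwise. The result is $\mathcal J(\mu)\ge f(E)$. All these bounds are equalities for centered Gaussian laws, which proves (a). Part (b) is proved in Appendix B. ∎

Under Assumption 2, $\Pi^1_t$ converges as $T-t\to\infty$ to the stabilizing solution $\Pi$ of the algebraic Riccati equation. Thus $A_\infty=A-BB^\top\Pi$ is Hurwitz. Define the $d\times d$ Hermitian data $\mathbf d(\omega)$ by

$$
G(\omega)=(\mathrm i\omega I-A_\infty)^{-1}B,\qquad\Gamma_i(\omega)=G(\omega)^*C_i^\top C_iG(\omega),\qquad\Lambda_i(\omega)=G(\omega)^*S_iG(\omega),
$$

and put $\psi(\omega)=\Psi(\mathbf d(\omega))$. The following is our main result.

**Theorem 2 (Long-Run Optimal Cost).** *Suppose that Assumption 2 holds.*

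*(a) The infimum over all admissible controls satisfies*

$$
\lim_{T\to\infty}\frac1T\Big(\inf_uJ_T(u)-c_T\Big)=\frac1\pi\int_0^\infty\psi(\omega)\,d\omega .\tag{16}
$$

*(b) If the program (11)–(12) with data $\mathbf d(\omega)$ has a tight minimizer for almost every $\omega>0$, then (16) also holds for the infimum over linear controls. Otherwise,*

$$
\liminf_{T\to\infty}\frac1T\Big(\inf_{u\ \rm linear}J_T(u)-\inf_uJ_T(u)\Big)>0 .\tag{17}
$$

*Proof.* **Step 1: periodic approximation.** The kernel of $\mathcal G$ is $\Phi(t,s)B\,\mathbf 1_{s<t}$, where $\Phi$ is the transition matrix of $A-BB^\top\Pi^1_t$. A quadratic Lyapunov function for $A_\infty$ also serves for this system outside a terminal interval of fixed length. Hence $\Phi(t,s)$ decays exponentially in $t-s$, uniformly in $T$. Moreover, $\Phi(t,t-\tau)\to e^{A_\infty\tau}$ as $T-t\to\infty$.

Let $\mathcal G^\circ$ multiply the Fourier mode of frequency $\omega_l=2\pi l/T$ by $G(\omega_l)$. Its kernel is $e^{A_\infty((t-s)\bmod T)}(I-e^{A_\infty T})^{-1}B$. Comparing the kernels and using dominated convergence gives

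$$
\|\mathcal G\|_2^2=O(T),\qquad\|\mathcal G-\mathcal G^\circ\|_2^2=o(T).
$$

Form the data with $\mathcal G^\circ$ in place of $\mathcal G$, and set them to zero outside the modes $1\le|l|\le T^2$. Call the result $\mathbf d_T^\circ$. Since $\|\mathbf d(\omega)\|=O((1+\omega^2)^{-1})$, the discarded modes have trace $O(1)$. The inequality $\|XY\|_1\le\|X\|_2\|Y\|_2$ then gives $\|\mathbf d_T\|=O(T)$ and $\|\mathbf d_T-\mathbf d_T^\circ\|=o(T)$.

By Proposition 1 and Lemma 2, it suffices to study $\mathcal V(\mathbf d_T^\circ)$ and $\mathcal V_{\rm lin}(\mathbf d^\circ_T)$. These problems are finite-dimensional, since coordinates on which the data vanish are optimally left independent and standard Gaussian. The modes $\pm l$ span a real space isometric to $\mathbb C^d$, on which the data act as $\mathbf d(\omega_l)$.

**Step 2: averaging.** Consider block-diagonal Hermitian data on a sum of copies of $\mathbb C^d$, viewed as a real space. Multiplying each block by its own unit complex number defines a compact group of orthogonal maps that commute with the data. Conjugation by this group preserves $f$ and (12).

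Let $\hat E$ be the group average of a feasible $E$. It is block diagonal with Hermitian blocks. By convexity, it is feasible and $f(\hat E)\le f(E)$. Real traces and log-determinants are twice the complex ones. The value of the real program is therefore twice the sum of the values of the complex blocks.

By Proposition 2, it follows that $\mathcal V(\mathbf d(\omega)^{\oplus N})/(2N)\to\psi(\omega)$. Lemma 2 then shows that $\psi$ is continuous. Comparison with zero data shows that $|\psi(\omega)|\le\kappa\|\mathbf d(\omega)\|$.

**Step 3: proof of (a).** By Proposition 2(a) and Step 2,

$$
\frac1T\mathcal V(\mathbf d_T^\circ)\ge\frac2T\sum_{1\le l\le T^2}\psi(\omega_l)\longrightarrow\frac1\pi\int_0^\infty\psi(\omega)\,d\omega .
$$

For the upper bound, partition $(0,\Omega]$ into finitely many intervals, with lengths $\lambda_b$ and sample points $\omega^{(b)}$. Replace $\mathbf d(\omega_l)$ by $\mathbf d(\omega^{(b)})$ on the $b$-th interval, and by zero beyond $\Omega$. The $b$-th interval contains $T\lambda_b/(2\pi)+O(1)$ frequencies $\omega_l$.

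Costs add for independent laws on orthogonal blocks. By Proposition 2(b), the new data have value at most

$$
\frac T\pi\sum_b\lambda_b\,\psi(\omega^{(b)})+o(T).
$$

Given $\varepsilon>0$, their distance from $\mathbf d_T^\circ$ is at most $\varepsilon T+o(T)$ if $\Omega$ is large and the partition is fine. Lemma 2 now proves (a).

**Step 4: proof of (b).** Suppose that tight minimizers exist almost everywhere. Choose the sample points among these frequencies, and use the corresponding Gaussian laws in Step 3. This proves the first claim.

Suppose now that (17) fails. Then $\mathcal V_{\rm lin}(\mathbf d_T^\circ)-\Psi(\mathbf d_T^\circ)=o(T)$ along a sequence $T\to\infty$. By Lemma 1, the Gaussian problem is coercive, so it has a minimizer $N(0,K)$. The first-order condition is

$$
K^{-1}=I+\sum_i\beta_iM_i(K)+\sum_i(I+\Gamma_iK)^{-1}\Lambda_i(I+K\Gamma_i)^{-1}.
$$

Since $0\le M_i(K)\le K^{-1}$, we obtain $K\le\rho I$ with $\rho=1+\sum_i|\beta_i|$. The associated tight point thus satisfies $E_i\le\rho I$ for all $i$.

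On this set, $-\log\det$ is strongly convex with modulus $\rho^{-2}$ in the norm $\|\cdot\|_2$. Therefore

$$
f(\hat E)-\Psi(\mathbf d_T^\circ)+\frac1{2\rho^2}\|E_k-\hat E_k\|_2^2\le f(E)-\Psi(\mathbf d_T^\circ)=o(T).\tag{18}
$$

Tightness is equivalent to the identities $E_i-E_k=E_i(\Gamma_k-\Gamma_i)E_k$ for $0\le i\le k$. Replace the last factor by $\hat E_k$ and average over the group. Averaging contracts $\|\cdot\|_2$, and $(\Gamma_k-\Gamma_i)\hat E_k$ commutes with the group. The data are uniformly bounded in operator norm, so (18) gives

$$
\big\|\hat E_i-\hat E_k-\hat E_i(\Gamma_k-\Gamma_i)\hat E_k\big\|_2^2=o(T).\tag{19}
$$

Regard the blocks of $\hat E$ as step functions of $\omega$, with steps of length $2\pi/T$. By (18) and (19), the optimality gap and the squared tightness defect of these blocks tend to zero in $L^1(d\omega)$. Along a subsequence, they tend to zero for almost every $\omega$.

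At such a frequency the blocks are bounded. They also stay uniformly positive definite, since $E_i\ge E_k$ and $f(E)+\log\det E_k$ is bounded below on bounded feasible sets. Any limit point is thus a tight minimizer for $\mathbf d(\omega)$. ∎

We finish with the scalar problem that is the continuous-time counterpart of Witsenhausen's. One agent pays to steer a noisy state, and another must estimate it from a noisy signal.

**Corollary 1 (Scalar Problem).** *Let $a,c,q>0$, and consider*

$$
dx=(-ax+u)\,dt+dW,\qquad dy=cx\,dt+dV,\qquad J_T=\mathbb E\int_0^T\big[u_t^2+q(x_t-\hat x_t)^2\big]dt ,
$$

*with $x_0$ deterministic. Put $\varpi=\omega^2+a^2$.*

*(a) If $\hat x_t=\mathbb E[x_t|\mathcal Y_t]$, then a linear control is optimal for all $a,c,q$ and $T$. The long-run optimal cost is*

$$
\frac1\pi\int_0^\infty\Big[\varpi\sigma-1-\log(\varpi\sigma)+\frac q{c^2}\log(1+c^2\sigma)\Big]d\omega,
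$$

*where*

$$
\frac2{\sigma(\omega)}=\varpi+q-c^2+\sqrt{\big(\varpi+(\sqrt q+c)^2\big)\big(\varpi+(\sqrt q-c)^2\big)} .
$$

*(b) If $\hat x_t=\mathbb E[x_t|\mathcal Y_T]$, then linear controls reach the long-run optimal cost if and only if*

$$
\frac{a^2}{c^2}+\frac{c^2}q\ge1 .
$$

*On the band $\varpi/c^2+c^2/q<1$, we have $\psi(\omega)=1-\varpi/c^2+\log(q/c^2)$.*

*Proof.* Here $c_T=0$ and $\Gamma(\omega)=c^2/\varpi$.

In (a), $\beta_1=q/c^2$ and $S_1=0$, so Theorem 1 applies. By Theorem 2(b), we may minimize over tight points. With $E_0=\varpi\sigma$, the objective is the displayed integrand. Its first-order condition is $1/\sigma=\varpi+q/(1+c^2\sigma)$, and the stated $\sigma$ is the only positive root.

In (b), $\beta_1=0$ and $\Lambda=q/\varpi$. The program is to minimize

$$
E_0-1-\log(1+\Gamma E_0)-\log E_1+\Lambda E_1\qquad\text{subject to}\qquad0<E_1\le\frac{E_0}{1+\Gamma E_0}.
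$$

The objective is strictly convex and coercive, so it has a unique minimizer. Its only critical point is $(E_0,E_1)=(1-1/\Gamma,\,1/\Lambda)$. This point is strictly feasible exactly when $\varpi/c^2+c^2/q<1$, and it then gives the stated value. Otherwise the minimizer is tight. The band has positive length exactly when $a^2/c^2+c^2/q<1$, and Theorem 2(b) concludes the proof. ∎

**Remark 3.** The minimizing state spectrum $\sigma$ in Corollary 1(a) is not a rational function of $\omega$, because the polynomial under the root has four simple zeros. It is therefore not the spectrum of any finite-dimensional time-invariant linear closed loop. This contrasts with the Riccati feedback obtained in [4] for exogenous conditioning.

## 4. Conclusion

With matched noise and passive observers, an LQ McKean-Vlasov problem with control-dependent conditioning splits into a standard LQ problem and an entropy minimization. Nonnegative output filtering costs lead to a linear optimal control for any number of controllers and observers. For one controller, a stabilizable and detectable time-invariant system, and ordered sensors, a convex program at each frequency gives the long-run optimal cost and decides whether linear controls reach it.

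The results do not cover random coefficients or random initial states, both of which [4] allows, or observers that act on the plant as in [13]. The long-run cost is defined as a limit of finite-horizon values, and we do not claim that a single infinite-horizon control attains it.

## Appendix A. Proof of Lemma 1

Let $0\le M'\le I$ be of trace class. The entropy inequality $\mathbb E_\mu g\le\mathcal H(\mu)+\log\mathbb E_\gamma e^g$, with $g=\langle\xi,M'\xi\rangle/4$, gives

$$
\mathbb E_\mu\langle\xi,M'\xi\rangle\le4\mathcal H(\mu)-2\log\det(I-M'/2)\le4\mathcal H(\mu)+2\operatorname{tr}M'.\tag{A.1}
$$

By scaling, $M^{1/2}\xi$ is square integrable. By (F2) and Remark 2,

$$
I_\mu(M)=\int_0^1e_\mu(M,sM)\,ds\ge e_\mu(M,M).
$$

Mutual information is at most the mean relative entropy of the conditional output law with respect to any fixed law. With $M'=M(\varepsilon I+M)^{-1}$, this gives

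$$
I_\mu(M)\le2\,\mathbb E_\mu\mathcal H\big(N(M^{1/2}\xi,I)\,\big|\,N(0,I+M/\varepsilon)\big)\le\varepsilon\,\mathbb E_\mu\langle\xi,M'\xi\rangle+\varepsilon^{-1}\operatorname{tr}M .
$$

The claim follows from (A.1) and $\varepsilon\operatorname{tr}M'\le\operatorname{tr}M$. ∎

## Appendix B. Proof of Proposition 2(b)

### B.1. Construction

Let $E$ be feasible, and put $P_i=(E_i^{-1}-\Gamma_i)^{-1}$. By (12), $E_0=P_0\ge P_1\ge\dots\ge P_k>0$. Define

$$
\mathsf c_l(\Gamma)=\tfrac12\log\det(I+\Gamma P_{l-1})-\tfrac12\log\det(I+\Gamma P_l),\qquad l=1,\dots,k .
$$

This is the mutual information between $U\sim N(0,P_{l-1}-P_l)$ and $\Gamma^{1/2}(U+U')+Z$, where $U'\sim N(0,P_l)$ is independent. It is therefore nondecreasing in $\Gamma$.

Fix $\delta\in(0,1)$, and define the rates

$$
\mathsf r_l=\begin{cases}(1-\delta)\,\mathsf c_l(\Gamma_{l-1}),&w_l>0,\\(1-\delta)\,\mathsf c_l(\Gamma_l),&w_l\le0.\end{cases}
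$$

By monotonicity,

$$
\mathsf r_l\le(1-\delta)\mathsf c_l(\Gamma_i)\quad\text{for }l\le i,\qquad\mathsf r_l\ge(1-\delta)\mathsf c_l(\Gamma_i)\quad\text{for }l>i.\tag{B.1}
$$

Draw independent codebooks $\mathcal C_1,\dots,\mathcal C_k$. The codebook $\mathcal C_l$ consists of $n_l=\lceil e^{N\mathsf r_l}\rceil$ independent words with law $N(0,P_{l-1}-P_l)^{\otimes N}$. Choose independent uniform indices $\mathsf m_l$, and let $U_l$ be the selected words. With an independent $U_{k+1}\sim N(0,P_k)^{\otimes N}$, put

$$
\xi=U_1+\dots+U_{k+1}.
$$

Let $\mu^{\mathcal C}$ be the law of $\xi$ given all the codebooks $\mathcal C$. It is a finite Gaussian mixture, so it has finite entropy. We bound the average of (13) over $\mathcal C$, writing $Y_i$ for the observation with data $\Gamma_i^{\oplus N}$.

Without conditioning on $\mathcal C$, the $U_l$ are independent and Gaussian, so $\mathbb E|\xi|^2=N\operatorname{tr}E_0$. Conditioning also on the indices gives

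$$
2h(\xi|Y_k,\mathcal C)\ge N\log\det(2\pi eE_k).\tag{B.2}
$$

### B.2. Information Terms

Revealing the first $i$ indices and using the Gaussian entropy bound gives

$$
I(\xi;Y_i|\mathcal C)\le\sum_{l\le i}\log n_l+\frac N2\log\det(I+\Gamma_iP_i).
$$

For a lower bound, use the chain rule. The later codebooks are independent of $(\mathsf m_{\le l},\mathcal C_{\le l})$, so removing them from the conditioning cannot increase the $l$-th term. Hence

$$
I(\xi;Y_i|\mathcal C)\ge\sum_{l=1}^kI(\mathsf m_l;Y_i\,|\,\mathsf m_{<l},\mathcal C_{\le l})+\frac N2\log\det(I+\Gamma_iP_k).
$$

In the $l$-th term, the earlier words can be subtracted and the later ones act as Gaussian noise. This term is thus the mutual information of a random code over a memoryless Gaussian channel.

Let $\imath$ be the information density of the transmitted word and the output of this channel. It is a sum of $N$ independent, identically distributed integrable variables of mean $\mathsf c_l(\Gamma_i)$. Applying Jensen's inequality to the $n_l-1$ words that were not transmitted, we find that the term is at least

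$$
-\mathbb E\log\big(n_l^{-1}+e^{-\imath}\big)\ge\mathbb E\min(\log n_l,\imath)-\log2=N\min\big(\mathsf r_l,\mathsf c_l(\Gamma_i)\big)+o(N).
$$

By (B.1), and since $\sum_{l>i}\mathsf c_l(\Gamma_i)$ telescopes, the two bounds give

$$
\frac2NI(\xi;Y_i|\mathcal C)=2\sum_{l\le i}\mathsf r_l+\log\det(I+\Gamma_iP_i)+O(\delta)+o(1).
$$

Take the difference between levels $i$ and $i-1$. Up to $O(\delta)+o(1)$, it equals

$$
\begin{cases}
\log\dfrac{\det(I+\Gamma_iP_i)}{\det(I+\Gamma_{i-1}P_i)}=-\log\det(I-\Delta_iE_i),&w_i>0,\\[3mm]
\log\dfrac{\det(I+\Gamma_iP_{i-1})}{\det(I+\Gamma_{i-1}P_{i-1})}=\log\det(I+\Delta_iE_{i-1}),&w_i\le0.
\end{cases}\tag{B.3}
$$

### B.3. Estimation Terms

For $l\le i$, (B.1) shows that either $n_l=1$ or $\mathsf r_l<\mathsf c_l(\Gamma_i)$. By Shannon's random coding theorem, a random code whose rate is below the mutual information of a memoryless channel has vanishing average error probability. Successive decoding therefore recovers $U_1,\dots,U_i$ from $(Y_i,\mathcal C)$ with probability tending to one.

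If these words were known, linear estimation of the remaining sum would give an estimator of $\xi$ with error covariance $E_i^{\oplus N}$. For a sufficiently large constant $b$, its norm is at most $b\sqrt N$ with probability tending to one.

Use the decoded words in this estimator, and project the result onto the ball of radius $b\sqrt N$. The two estimators agree outside an event of vanishing probability. Since $\mathbb E|\xi|^4=O(N^2)$, the Cauchy-Schwarz inequality shows that this event contributes $o(N)$ to the error. Thus

$$
\mathbb E\,e_{\mu^{\mathcal C}}\big(\Lambda_i^{\oplus N},\Gamma_i^{\oplus N}\big)\le N\operatorname{tr}(\Lambda_iE_i)+o(N).\tag{B.4}
$$

Substituting (B.2)–(B.4) into (13), we obtain

$$
\frac1N\mathcal V(\mathbf d^{\oplus N})\le\frac1N\mathbb E\,\mathcal J(\mu^{\mathcal C})\le f(E)+O(\delta)+o(1).
$$

Let $N\to\infty$, then let $\delta\to0$, and take the infimum over $E$. ∎
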